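\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\tto{\rightrightarrows}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\h{\hfill$\square$\medskip}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
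{\bf Quasi-Relative Interiors of Convex Graphs under Log-Concave Measures:\\
an $\ell^\infty$ Dichotomy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} We study when Rockafellar's formula for the quasi-relative interior of a convex graph holds almost everywhere. Let $\Omega$ be a closed convex subset of a separable Banach space $X$ with nonempty intrinsic relative interior. Consider all closed convex graphs in $X\times\R^m$ with domain $\Omega$, and all log-concave measures on them whose barycenter is an intrinsic relative interior point of the graph. We prove that the formula holds almost everywhere in all these cases if and only if the Banach space spanned by $\Omega-\Omega$ contains no copy of $\ell^\infty$. The main step is a theorem of Hoffmann-J{\o}rgensen--Kwapie\'n type without independence: a log-concave measure on the span of a closed bounded symmetric convex subset of $X$ is concentrated on a subspace that is separable in the gauge norm, unless the span contains $\ell^\infty$. The proof uses the recently established Kannan--Lov\'asz--Simonovits inequality.}

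\section{Introduction}

The relative interior of a convex subset of $\R^n$ has two basic features. It obeys an exact calculus, and it contains {\em almost all} points of the set. In infinite dimensions it splits into several notions. The {\em intrinsic relative interior} keeps much of the calculus but may be small or empty. The {\em quasi-relative interior} of Borwein and Lewis \cite{bl} is nonempty for all nonempty closed convex sets in separable Banach spaces, but its calculus is defective.

A test case is Rockafellar's theorem \cite[Theorem~6.8]{r} on a set-valued mapping $F$ with convex graph. Its quasi-relative version, which we call {\em Rockafellar's formula}, reads
\begin{equation}\label{roc}
(x,y)\in\qri(\gph F)\iff\big[x\in\qri(\dom F)\;\mbox{ and }\;y\in\qri F(x)\big].
\end{equation}
Cuong, Mordukhovich, and Nam \cite[Corollary~4.4]{cmn} proved \eqref{roc} when the graph and the domain are {\em quasi-regular}, which means that the two extended interiors coincide. See \cite{cmns,lmn} for subsequent work, including Fenchel duality. Quasi-regularity is a strong requirement: it fails already for the $\ell^1$ ball in $\ell^2$ \cite[Example~3.2]{cmn}. This leads to the question of {\em how large} the gap between the two interiors is, and whether \eqref{roc} survives at almost all points.

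We measure size by {\em log-concave} probability measures \cite{bo}. This class contains uniform distributions on finite-dimensional convex bodies and Gaussian measures, and it is stable under linear images and convex constraints. Dirac measures are log-concave, so some assumption on the location of the measure is needed to distinguish ``almost everywhere'' from ``everywhere''. We use a Slater-type condition on the mean alone: the barycenter lies in the intrinsic relative interior.

Our main result, Theorem~\ref{main}, shows that there is exactly one obstruction. Let $\Omega$ be a closed convex subset of a separable Banach space with $\iri\Omega\ne\emptyset$. Then $\spn(\Omega-\Omega)$ has a canonical Banach space topology. If this space contains no copy of $\ell^\infty$, then, under the condition on the mean, $\qri\Omega\setminus\iri\Omega$ is a null set, and \eqref{roc} holds almost everywhere for all closed convex graphs with domain $\Omega$ and finite-dimensional range space. If it contains $\ell^\infty$, then \eqref{roc} fails {\em almost everywhere} for some closed epigraph with domain $\Omega$ and some such measure. Theorem~\ref{graphs} extends the positive part to nonclosed domains and separable Banach range spaces, provided that $\ell^\infty$ is also excluded from the fiber through the barycenter.

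The difficulty is that the canonical space need not be separable. For a total variation ball, for instance, it is the space $BV$. We prove that a log-concave measure cannot detect this nonseparability unless $\ell^\infty$ is present (Theorem~\ref{dich}). In particular, all weak$^*$ log-concave measures on the dual of a separable Banach space are concentrated on norm-separable subspaces exactly when this dual does not contain $c_0$.

The closest classical result is the theorem of Hoffmann-J{\o}rgensen \cite{hj} and Kwapie\'n \cite{kw}: in a space without $c_0$, a series of independent symmetric random vectors with almost surely bounded partial sums converges almost surely. It covers the Gaussian case of our dichotomy. For general log-concave measures, Ambrosio, Gennaioli, Savar\'e, and Shaposhnikov \cite[Theorem~1.1]{agss} recently showed that the two-sided feasible directions of the support are {\em dense} in its span at almost every point. This gives full measure to the quasi-relative interior of the support; compare also the face relative interior of \cite{dr}. Our question is when {\em all} feasible directions are two-sided. As shown in \cite[Section~4]{agss}, a log-concave measure can be singular to all its nonzero translates, so we cannot rely on independent summands or admissible shifts. Instead we derive an approximate recurrence property from the Kannan--Lov\'asz--Simonovits (KLS) inequality, proved in the recent preprints \cite{bkl,bk}, and iterate it to build a Hilbert cube.

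Section~2 fixes the notation and states the quoted results. Section~3 contains a zero-one law for \eqref{roc}. The dichotomy is proved in Section~4 and applied to convex graphs in Section~5. Section~6 gives a version in terms of faces, which needs no assumption on interiors or barycenters.

\section{Preliminaries}

Throughout, $X$ and $Y$ are real {\em separable} Banach spaces, and $\B$ is the closed unit ball. For a convex set $\Omega\subset X$, put $E(\Omega):=\spn(\Omega-\Omega)$ and
\begin{align*}
\iri\Omega&:=\{x\in\Omega\mid\cone(\Omega-x)\mbox{ is a subspace}\},\\
\qri\Omega&:=\{x\in\Omega\mid\overline{\cone}(\Omega-x)\mbox{ is a subspace}\}.
\end{align*}
The subspaces in these definitions are necessarily $E(\Omega)$ and its closure. By \cite[Lemma~3.1]{bg},
\begin{equation}\label{seg}
ta+(1-t)w\in\iri\Omega\quad\mbox{whenever }a\in\iri\Omega,\ w\in\Omega,\ 0<t\le1.
\end{equation}

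A {\em disc} is a nonempty closed bounded convex set $B=-B\subset X$. Its gauge $\|\cdot\|_B\colon X\to[0,\infty]$ is lower semicontinuous (l.s.c.) and makes $E_B:=\spn B$ a Banach space with closed unit ball $B$. By the closed graph theorem, a linear subspace of $X$ has, up to equivalence, at most one complete norm stronger than the norm of $X$. When we say that such a subspace {\em contains $\ell^\infty$}, we mean an isomorphic copy with respect to this complete norm.

For a closed convex set $\Omega$ and $x\in\Omega$, consider the disc
$$
B_x:=(\Omega-x)\cap(x-\Omega)\cap\B,
$$
with span $E_x$ and gauge $\|\cdot\|_x$. The {\em face generated by $x$} is the convex Borel set
$$
\Phi_x:=\Omega\cap(x+E_x)=\{y\in\Omega\mid x+t(x-y)\in\Omega\mbox{ for some }t>0\}.
$$
Since $B_x\subset\Phi_x-x\subset E_x$, we have $x\in\iri\Phi_x$. Hence \eqref{seg} gives
\begin{equation}\label{half}
x+\tfrac12B_x\subset\iri\Phi_x.
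\end{equation}
If $x\in\iri\Omega$, then $\Phi_x=\Omega$ and $E_x=E(\Omega)$. This defines the canonical Banach space topology of $E(\Omega)$.

A {\em measure} always means a probability measure. A Borel measure $\mu$ on $X$ is {\em log-concave} if
$$
\mu\big(tA+(1-t)A'\big)\ge\mu(A)^t\mu(A')^{1-t}
$$
for all compact $A,A'$ and $0<t<1$. It is {\em on}, or {\em concentrated on}, a set $S$ if $S$ contains a Borel set of full measure. We use the following standard facts due to Borell \cite{bo,bo2}. Log-concavity is preserved by products, continuous affine images, and weak limits. In $\R^n$ it means that the measure has a log-concave density on the affine hull of its support. A Borel seminorm with values in $[0,\infty]$ that is finite a.e.\ has moments of all orders. In particular, the barycenter $b=\int x\,d\mu$ exists. Since $\supp\mu$ is closed and convex, $b\in\supp\mu$.

The next result is \cite[Theorem~1.1]{bkl}, applied to Lipschitz functions. Its proof there builds on a criterion of Song and Zhang; see also \cite{bk}.

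\begin{Theorem}{\bf(KLS inequality).}\label{kls} There is a constant $C$ such that $\Var_\nu(f)\le C$ for every $n$, every log-concave measure $\nu$ on $\R^n$ with mean zero and identity covariance, and every $1$-Lipschitz function $f\colon\R^n\to\R$.
\end{Theorem}

We also need Rosenthal's theorem \cite{ro}; see \cite[Theorem~I.4.2]{du}.

\begin{Theorem}{\bf(operators on $\ell^\infty$).}\label{ros} If a Banach space $E$ does not contain $\ell^\infty$ and $T\colon\ell^\infty\to E$ is a bounded operator, then $\|Te_k\|\to0$, where $e_k$ are the unit vectors.
\end{Theorem}

A sequence $(d_k)$ in $X$ is called a {\em cube for the disc $B$} if
$$
\sum_k\|d_k\|<\infty,\qquad\inf_k\|d_k\|_B>0,\qquad\sum_kt_kd_k\in B\;\mbox{ for all }(t_k)\in[-1,1]^\N.
$$
Since $B$ is closed, it suffices to check the last condition for finite sums.

\begin{Lemma}{\bf(cubes and copies of $\ell^\infty$).}\label{cube} A disc $B$ has a cube if and only if $E_B$ contains $\ell^\infty$.
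\end{Lemma}
{\bf Proof.} Given a cube, apply Theorem~\ref{ros} to the operator $(t_k)\mapsto\sum t_kd_k$ from $\ell^\infty$ to $E_B$. Conversely, let $T\colon\ell^\infty\to E_B$ be an isomorphic embedding of norm at most one. The separable space $X$ does not contain $\ell^\infty$, so $Te_k\to0$ in $X$ by Theorem~\ref{ros}. Any subsequence of $(Te_k)$ that is absolutely summable in $X$ is a cube. \h

\section{Quasi-Relative Interiors and Log-Concave Measures}

The results of this section use only the defining inequality of log-concavity and its consequences listed above.

\begin{Lemma}{\bf(segments issuing from a set of positive measure).}\label{sweep} Let $\mu$ be a log-concave measure on a convex Borel set $\Theta$, and let $A\subset\Theta$ be $\mu$-measurable with $\mu(A)>0$. Then almost every point has the form $ta+(1-t)w$ with $a\in A$, $w\in\Theta$, and $0<t<1$.
\end{Lemma}
{\bf Proof.} Fix a compact set $A'\subset A$ of positive measure. Given $\ve\in(0,1)$, take a compact set $W\subset\Theta$ with $\mu(W)>1-\ve$. The compact set $tA'+(1-t)W$ has measure at least $\mu(A')^t\mu(W)^{1-t}$, which exceeds $1-\ve$ for small $t$. \h

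The next statement also follows from \cite[Theorem~1.1]{agss}, which is proved there by optimal transport. We give a direct argument.

\begin{Proposition}{\bf(full measure of quasi-relative interiors).}\label{qfull} Let $\mu$ be a log-concave measure on a closed convex set $\Omega$ with barycenter $b\in\qri\Omega$. Then $\mu$ is concentrated on $\qri\Omega$.
\end{Proposition}
{\bf Proof.} The sets $A_j:=\Omega\cap(b+j^{-1}\B)$ have positive measure. By Lemma~\ref{sweep}, for a.e.\ $x\in\Omega$ and every $j$ there is $a_j\in A_j$ with $x-a_j\in\cone(\Omega-x)$. Thus the closed convex cone $\overline{\cone}(\Omega-x)$ contains $x-b$, and hence it contains $(\Omega-x)+(x-b)=\Omega-b$. As $b\in\qri\Omega$, this cone is the closure of $E(\Omega)$. \h

\begin{Proposition}{\bf(zero-one law for Rockafellar's formula).}\label{01} Let $F\colon X\tto Y$ have closed convex graph, and let $\mu$ be a log-concave measure on $\gph F$ with barycenter in $\qri(\gph F)$. Then \eqref{roc} either holds a.e.\ or fails a.e.
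\end{Proposition}
{\bf Proof.} By Proposition~\ref{qfull}, a.e.\ point $(x,y)$ lies in $\qri(\gph F)$, and then $x\in\qri(\dom F)$ by \cite[Proposition~2.21]{bl}. It remains to show that $\overline{\cone}(F(x)-y)$ is the same for almost all $(x,y)$.

Let $U$ belong to a countable base of open subsets of $Y$. The points at which this cone meets $U$ form the set
$$
A_U:=\{z\in\gph F\mid z+(0,sv)\in\gph F\mbox{ for some }s>0,\ v\in U\},
$$
which is analytic and hence $\mu$-measurable. By convexity, $tA_U+(1-t)\gph F\subset A_U$ for $0<t<1$. Lemma~\ref{sweep} therefore gives $\mu(A_U)\in\{0,1\}$. This suffices, since a closed set is determined by the basic open sets that it meets. \h

\section{The $\ell^\infty$ Dichotomy for Log-Concave Measures}

For a log-concave measure $\mu$ on $X$ with barycenter $b$, define the bounded operator
$$
R\colon L^2(\mu)\to X,\qquad R\varphi:=\int(x-b)\varphi(x)\,d\mu(x).
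$$
Denote its range by $H$ and the image of the closed unit ball by $K$. The set $K$ is convex, symmetric, and weakly compact. For a Gaussian measure, $H$ is the Cameron--Martin space. Although individual translations by vectors of $H$ may be singular, the next lemma shows that together they reach almost every point. The passage from a variance bound to an enlargement estimate is standard; cf.\ \cite{gm}.

\begin{Lemma}{\bf(enlargements in covariance directions).}\label{erg} If $A\subset X$ is compact and $\mu(A)>0$, then
$$
\mu(A+rK)\ge1-\frac{C}{r^2\mu(A)}\quad\mbox{for all }r>0.
$$
In particular, $\mu(A+H)=1$.
\end{Lemma}
{\bf Proof.} We may assume that $b=0$ and $A\subset\supp\mu$. Fix a sequence in $X^*$ separating the points of $X$, and let $P_n\colon X\to\R^n$ be given by its first $n$ terms. Let $\nu$ be the image of $\mu$ under $P_n$, and let $V$ be the span of $\supp\nu$. The support function of $P_nK$ is
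$$
\theta\mapsto\Big(\int\la\theta,u\ra^2\,d\nu(u)\Big)^{1/2}.
$$
Hence $P_nK$ is the unit ball of a Euclidean norm on $V$, for which $\nu$ has identity covariance. Let $f$ be the distance to $P_nA\subset V$ in this norm. By Theorem~\ref{kls} (the case $V=\{0\}$ being trivial),
$$
r^2\nu(f=0)\,\nu(f>r)\le\tfrac12\iint\big(f(u)-f(v)\big)^2d\nu(u)\,d\nu(v)=\Var_\nu(f)\le C.
$$
Put $W:=A+rK$. We have $\nu(f=0)\ge\mu(A)$ and $\{f\le r\}=P_nW$. Therefore
$$
\mu\big(P_n^{-1}(P_nW)\big)\ge1-\frac{C}{r^2\mu(A)}.
$$
The sets on the left decrease to $W$. Indeed, $W$ is weakly compact, and if $P_nx=P_nw_n$ with $w_n\in W$ for all $n$, then every weak cluster point of $(w_n)$ equals $x$. Letting $n\to\infty$ proves the estimate, and letting $r\to\infty$ proves the last assertion. \h

We now come to the central result of the section.

\begin{Theorem}{\bf(separability or $\ell^\infty$).}\label{dich} Let $B\subset X$ be a disc, and let $\mu$ be a log-concave measure on $X$ with $\mu(E_B)=1$. Then $b\in E_B$, $H\subset E_B$, and the closure $E_0$ of $H$ in $(E_B,\|\cdot\|_B)$ is separable. If $E_B$ does not contain $\ell^\infty$, then
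$$
\mu(b+E_0)=1.
$$
\end{Theorem}
{\bf Proof.} Write $|x|:=\|x\|_B$ and $\beta:=\sup_{x\in B}\|x\|$. The argument has three steps.

{\bf Step~1: the space $E_0$.} By separation and the Lindel\"of property of $X\setminus B$, there is a countable set $\Gamma\subset X^*$ with
$$
|x|=\sup_{x^*\in\Gamma}\la x^*,x\ra\quad\mbox{for all }x\in X.
$$
The seminorm $|\cdot|$ is finite a.e.\ and thus square integrable. Hence $|b|\le\int|x|\,d\mu<\infty$, and after a translation we may assume that $b=0$. In the same way,
$$
|R\varphi|\le\Big(\int|x|^2d\mu\Big)^{1/2}\|\varphi\|_{L^2(\mu)}.
$$
So $R$ is bounded from the separable space $L^2(\mu)$ to $E_B$, and $E_0$ is separable.

Choose a sequence $(h_j)$ that is $|\cdot|$-dense in $H$. The function $\rho(x):=\inf_j|x-h_j|$ is Borel on $X$ and vanishes exactly on $E_0$. Suppose that $\mu(E_0)<1$. Then there are $\delta,M>0$ and a compact set $A_0\subset X$ of positive measure such that
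\begin{equation}\label{A0}
|x|\le M\quad\mbox{and}\quad\rho(x)>2\delta\quad\mbox{for all }x\in A_0.
\end{equation}
By Lemma~\ref{cube}, it is enough to construct a cube for $B$.

{\bf Step~2: approximate recurrence.} Put $\ve_k:=2^{-k}\delta$. We construct compact sets $A_0\supset A_1\supset\cdots$ of positive measure and vectors $d_k\in H$ such that
\begin{equation}\label{rec}
A_k+d_k\subset A_{k-1}+\ve_kB,\qquad|d_k|\ge\delta,\qquad\|d_k\|\le(1+\beta)\ve_k.
\end{equation}
Given $A_{k-1}$, choose a compact subset $A$ of positive measure whose diameter in $X$ is at most $\ve_k$. Its mean
$$
a:=\frac1{\mu(A)}\int_Ax\,d\mu
$$
belongs to $H$. By \eqref{A0}, $|x-a|>2\delta$ for all $x\in A$. Since $\Gamma$ is countable, there is $x^*\in\Gamma$ for which the compact set
$$
A^+:=\{x\in A\mid\la x^*,x-a\ra\ge2\delta\}
$$
has positive measure. The function $\la x^*,\cdot-a\ra$ has integral zero over $A$, so the compact set
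$$
A^-:=\{x\in A\mid\la x^*,x-a\ra\le0\}
$$
has positive measure too.

By Lemma~\ref{erg}, the set $A^+ +H$ has full measure. It is covered by the countably many closed sets $A^+-h_j+\ve_kB$. Consequently, for some $j$ the compact set
$$
A_k:=A^-\cap\big(A^+-h_j+\ve_kB\big)
$$
has positive measure. Put $d_k:=h_j$. The inclusion in \eqref{rec} is then clear. Taking any $x^-\in A_k$, we can write
$$
d_k=x^+-x^-+\ve_ku\quad\mbox{with }x^+\in A^+,\ u\in B.
$$
This gives $|d_k|\ge\la x^*,d_k\ra\ge2\delta-\ve_k\ge\delta$. Since $x^+,x^-\in A$, it also gives $\|d_k\|\le\ve_k+\beta\ve_k$.

{\bf Step~3: the cube.} We claim that
$$
A_k+\sum_{i\in I}d_i\subset A_0+(\ve_1+\cdots+\ve_k)B\quad\mbox{for all }I\subset\{1,\ldots,k\}.
$$
This follows by induction on $k$, as in the combinatorial Hilbert cube lemma: use the inclusion in \eqref{rec} if $k\in I$, and use $A_k\subset A_{k-1}$ otherwise. Since $\emptyset\ne A_k\subset A_0\subset MB$, we get
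$$
\Big|\sum_{i\in I}d_i\Big|\le2M+\delta\quad\mbox{for every finite }I\subset\N.
$$
A finite sum with coefficients $\pm1$ is a difference of two such sums. By convexity, $|\sum t_id_i|\le4M+2\delta$ for all finite sums with coefficients in $[-1,1]$. Together with the two estimates in \eqref{rec}, this shows that $\big(d_k/(4M+2\delta)\big)$ is a cube for $B$. \h

Separability will be used through the following observation.

\begin{Lemma}{\bf(small balls at the barycenter).}\label{small} Let $B$ be a disc, and let a log-concave measure $\mu$ with barycenter $b$ be concentrated on $b+E_1$, where $E_1$ is a separable closed subspace of $E_B$. Then $\mu(b+\ve B)>0$ for every $\ve>0$.
\end{Lemma}
{\bf Proof.} Assume that $b=0$. The inclusion $E_1\to X$ is a continuous injection of Polish spaces. By the Lusin--Souslin theorem it is a Borel isomorphism onto a Borel set, so $\mu$ can be viewed as a Borel measure on $E_1$. It is log-concave there, since compact subsets of $E_1$ are compact in $X$. Its barycenter in $E_1$ exists, equals $0$ by continuity of the inclusion, and belongs to its support in $E_1$. \h

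The next lemma shows that every copy of $\ell^\infty$ produces the opposite behavior.

\begin{Lemma}{\bf(log-concave measures on spheres).}\label{sphere} Let $B$ be a disc such that $E_B$ contains $\ell^\infty$. Then there are a symmetric log-concave measure $\nu$ on $B$ and an l.s.c.\ seminorm $g\colon X\to[0,\infty]$, bounded on $B$, such that $g=1$ $\nu$-a.e. This measure is not concentrated on any separable subspace of $E_B$.
\end{Lemma}
{\bf Proof.} Let $(d_k)$ be a cube for $B$ with $\|d_k\|_B\ge3\delta>0$, and let $L\subset E_B$ be a finite-dimensional subspace. We first check that $d_k\notin L+\delta B$ for all large $k$. Otherwise, along a subsequence, $\|d_k-u_k\|_B\le\delta$ with $u_k\in L$. The vectors $u_k$ are bounded, so we may assume that $u_k\to u$ in $L$. Since $d_k\to0$ in $X$ and $B$ is closed, $\|u\|_B\le\delta$. Along this subsequence $\limsup\|d_k\|_B\le2\delta$, a contradiction.

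The convex set $L+\delta B$ is closed in $X$. For large $k$, strict separation therefore provides a functional in $X^*$ that vanishes on $L$, equals $1$ at $d_k$, and is bounded by $1/\delta$ on $B$. Apply this repeatedly, with $L$ the span of the terms already selected. Since $\sum\|d_k\|<\infty$, we obtain a subsequence, again denoted by $(d_i)$, and functionals $x_j^*\in X^*$ bounded by $1/\delta$ on $B$ such that
$$
\la x_j^*,d_i\ra=0\;\mbox{ for }i<j,\qquad\la x_j^*,d_j\ra=1,\qquad\sum_{i>j}|\la x_j^*,d_i\ra|\le\frac1j.
$$

Let $\xi_i$ be independent and uniformly distributed on $[-1,1]$, and let $\nu$ be the law of $\zeta:=\sum\xi_id_i\in B$. It is symmetric, and it is log-concave as the weak limit of the laws of the partial sums. Define
$$
g(x):=\sup_j\frac{|\la x_j^*,x\ra|}{1+1/j}.
$$
From $|\la x_j^*,\zeta\ra-\xi_j|\le1/j$ we get $\limsup_j|\xi_j|\le g(\zeta)\le1$. Hence $g(\zeta)=1$ almost surely. Finally, $g\le1/2$ on $(\delta/2)B$, so this set is $\nu$-null. The last assertion now follows from Lemma~\ref{small}. \h

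Call a weak$^*$ Borel measure on $Y^*$ {\em weak$^*$ log-concave} if its images under all maps $y^*\mapsto(\la y^*,y_1\ra,\ldots,\la y^*,y_n\ra)$ with $y_i\in Y$ are log-concave.

\begin{Corollary}{\bf(log-concave measures on dual spaces).}\label{dual} For a separable Banach space $Y$, the following are equivalent:\\[1ex]
{\rm(a)} Every weak$^*$ log-concave measure on $Y^*$ is concentrated on a norm-separable subspace.\\
{\rm(b)} $Y^*$ does not contain $c_0$.
\end{Corollary}
{\bf Proof.} A dual space contains $c_0$ if and only if it contains $\ell^\infty$ \cite{bp}. Let $(y_n)$ be dense in the unit ball of $Y$, and define $J\colon Y^*\to\ell^2$ by $Jy^*:=(2^{-n}\la y^*,y_n\ra)_n$. On each closed ball, $J$ is a weak$^*$-to-norm homeomorphism onto its image. Thus the image $B$ of the unit ball is a compact disc, and $J$ is both an isometry onto $E_B$ and an isomorphism of the weak$^*$ Borel sets onto the Borel subsets of $\ell^2$ contained in $E_B$.

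A measure on $Y^*$ is weak$^*$ log-concave exactly when its image under $J$ is log-concave. Indeed, by stability under linear images and weak limits, both properties are equivalent to log-concavity of the joint laws of $y_1,\ldots,y_n$ for all $n$. Now apply Theorem~\ref{dich} and Lemma~\ref{sphere}. \h

Log-concavity cannot be omitted. The space $C[0,1]^*$ does not contain $c_0$, but a unit mass at a uniformly distributed point of $[0,1]$ has a law that vanishes on every norm-separable subspace.

\section{Almost Quasi-Regularity and Convex Graphs}

We introduce a measure-theoretic counterpart of the quasi-regularity notion from \cite{cmn}.

\begin{Definition}{\bf(almost quasi-regularity).} Let $\Omega$ be a closed convex set with $\iri\Omega\ne\emptyset$.\\[1ex]
{\rm(a)} A log-concave measure on $\Omega$ is {\sc qualified} if its barycenter belongs to $\iri\Omega$.\\
{\rm(b)} The set $\Omega$ is {\sc almost quasi-regular} if $\qri\Omega\setminus\iri\Omega$ is null for every qualified measure on $\Omega$.
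\end{Definition}

By Proposition~\ref{qfull}, property (b) says that all qualified measures are concentrated on $\iri\Omega$. The next statement is formulated for faces in view of Section~6.

\begin{Proposition}{\bf(full measure of intrinsic relative interiors).}\label{ifull} Let $\mu$ be a log-concave measure on a closed convex set $\Omega$, with barycenter $b$. Suppose that $\mu(\Phi_b)=1$ and that $E_b$ does not contain $\ell^\infty$. Then $\mu$ is concentrated on a $\|\cdot\|_b$-separable subset of $\iri\Phi_b$.

In particular, if $\iri\Omega\ne\emptyset$ and $E(\Omega)$ does not contain $\ell^\infty$, then $\Omega$ is almost quasi-regular.
\end{Proposition}
{\bf Proof.} Apply Theorem~\ref{dich} to the disc $B_b$ and the translate of $\mu$ by $-b$. We get $\mu(b+E_0)=1$ for a separable closed subspace $E_0$ of $E_b$. By Lemma~\ref{small}, the set $A:=b+\frac12B_b$ has positive measure, and $A\subset\iri\Phi_b$ by \eqref{half}. Lemma~\ref{sweep} with $\Theta=\Phi_b$, followed by \eqref{seg}, shows that almost every point belongs to $\iri\Phi_b$. Thus $(b+E_0)\cap\iri\Phi_b$ is the required set. For a qualified measure we have $\Phi_b=\Omega$ and $E_b=E(\Omega)$, which gives the last assertion. \h

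Let $F\colon X\tto Y$ have closed convex graph $G$. For $(x,y)\in G$, the projection of $\cone(G-(x,y))$ to $X$ is $\cone(\dom F-x)$, and its intersection with $\{0\}\times Y$ is $\{0\}\times\cone(F(x)-y)$. This yields the familiar implication
\begin{equation}\label{iri}
(x,y)\in\iri G\ \Longrightarrow\ x\in\iri(\dom F),\ \ y\in\iri F(x).
\end{equation}
It also shows that, for such a point, the projection $Q\colon E(G)\to E(\dom F)$ is onto and has kernel $\{0\}\times E(F(x))$. The quotient norm thus makes $E(\dom F)$ a Banach space continuously embedded in $X$, even if $\dom F$ is not closed.

\begin{Theorem}{\bf(Rockafellar's formula almost everywhere).}\label{graphs} Let $F\colon X\tto Y$ have closed convex graph, and let $\mu$ be a qualified measure on $\gph F$ with barycenter $(\bar x,\bar y)$. If neither $E(\dom F)$ nor $E(F(\bar x))$ contains $\ell^\infty$, then for a.e.\ $(x,y)$ we have
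$$
(x,y)\in\iri(\gph F),\qquad x\in\iri(\dom F),\qquad y\in\iri F(x).
$$
In particular, \eqref{roc} holds a.e.
\end{Theorem}
{\bf Proof.} Put $G:=\gph F$. By Proposition~\ref{ifull} and \eqref{iri}, it suffices to show that $E(G)$ does not contain $\ell^\infty$. This is a standard three-space argument. Suppose the contrary, and let $(d_k)$ be a cube for the disc $B$ associated with $G$ at $(\bar x,\bar y)$. Put $\delta:=\inf\|d_k\|_B$.

Applying Theorem~\ref{ros} to the operator $(t_k)\mapsto Q(\sum t_kd_k)$, we see that the $\|\cdot\|_B$-distance from $d_k$ to $\ker Q$ tends to zero. After passing to a subsequence, choose $v_k\in E(F(\bar x))$ with
$$
\sum_k\|d_k-(0,v_k)\|_B\le\delta/2.
$$
Then $\sum\|v_k\|<\infty$ and $\|(0,v_k)\|_B\ge\delta/2$. Moreover, all finite sums $\sum t_k(0,v_k)$ with $|t_k|\le1$ have $\|\cdot\|_B$-norm at most $1+\delta/2$.

The norm $v\mapsto\|(0,v)\|_B$ is complete on $E(F(\bar x))$ and stronger than the norm of $Y$. It is therefore equivalent to the gauge of the disc associated with $F(\bar x)$ at $\bar y$. Hence a multiple of $(v_k)$ is a cube for that disc. By Lemma~\ref{cube}, $E(F(\bar x))$ contains $\ell^\infty$, a contradiction. \h

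We can now prove the characterization announced in Section~1.

\begin{Theorem}{\bf(characterization of domains).}\label{main} Let $\Omega$ be a closed convex subset of a separable Banach space $X$ with $\iri\Omega\ne\emptyset$. The following are equivalent:\\[1ex]
{\rm(a)} $E(\Omega)$ does not contain $\ell^\infty$.\\[0.5ex]
{\rm(b)} Every closed convex set $\Theta$ with $\aff\Theta=\aff\Omega$ and $\iri\Theta\ne\emptyset$ is almost quasi-regular.\\[0.5ex]
{\rm(c)} For every $m\in\N$, every $F\colon X\tto\R^m$ with closed convex graph and $\dom F=\Omega$, and every qualified measure on $\gph F$, formula \eqref{roc} holds a.e.\\[0.5ex]
{\rm(d)} For every l.s.c.\ convex function $f\colon X\to(-\infty,\infty]$ with $\dom f=\Omega$ and every qualified measure on $\epi f$, we have up to a null set
\begin{equation}\label{epi}
\qri(\epi f)=\{(x,\lambda)\mid x\in\qri\Omega,\ \lambda>f(x)\}.
\end{equation}
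If {\rm(a)} fails, then in {\rm(b)--(d)} the data can be chosen so that the exceptional set has measure one.
\end{Theorem}
{\bf Proof.} Implication (a)$\Longrightarrow$(b) follows from Proposition~\ref{ifull}, since $E(\Theta)=E(\Omega)$ with equivalent norms. Implication (a)$\Longrightarrow$(c) follows from Theorem~\ref{graphs}. For (c)$\Longrightarrow$(d), take $F(x):=[f(x),\infty)$.

Now suppose that (a) fails. After a translation, $0\in\iri\Omega$. Put $B:=B_0$, so that $B\subset\Omega\subset E_B$. Take $\nu$ and $g$ from Lemma~\ref{sphere}, and choose $c\in(0,1)$ with $g\le1/2$ on $cB$.

The set $\Theta:=\{x\in\Omega\mid g(x)\le1\}$ is closed and convex, and $cB\subset\Theta\subset E_B$. Hence $\aff\Theta=\aff\Omega$ and $0\in\iri\Theta$, so $\nu$ is a qualified measure on $\Theta$. If $g(x)=1$, then $tx\notin\Theta$ for all $t>1$, and thus $x\notin\iri\Theta$. By Proposition~\ref{qfull}, $\nu$ is concentrated on $\qri\Theta\setminus\iri\Theta$. This disproves (b).

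Next let $f:=g$ on $\Omega$ and $f:=\infty$ elsewhere. This function is l.s.c.\ and convex, and $\dom f=\Omega$ because $g$ is finite on $E_B$. The inclusions
$$
cB\times[-\tfrac12,\tfrac12]\subset\epi f-(0,1)\subset E_B\times\R
$$
show that $(0,1)\in\iri(\epi f)$. So the image of $\nu$ under $x\mapsto(x,1)$ is a qualified measure on $\epi f$. By Proposition~\ref{qfull}, the left-hand side of \eqref{epi} has measure one. The right-hand side has measure zero, since $\lambda=f(x)=1$ a.e. Thus (d), and with it (c), fails on a set of measure one. \h

\begin{Example}{\bf(both sides of the dichotomy).} {\rm The following sets are closed, convex, and symmetric, so $0\in\iri\Omega$ in each case.\\[1ex]
(a) For the $\ell^1$ ball in $\ell^2$ we have $E(\Omega)=\ell^1$. This set is not quasi-regular \cite[Example~3.2]{cmn}, but it has all the properties in Theorem~\ref{main}. As $E(\Omega)$ is separable, Theorem~\ref{dich} is not needed here.\\[0.5ex]
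(b) For the total variation ball $\{u\in L^1(0,1)\mid\|u\|_1+|Du|(0,1)\le1\}$ we have $E(\Omega)=BV(0,1)$. This nonseparable space is isomorphic to the product of $\R$ and a space of finite signed measures. It is weakly sequentially complete and hence does not contain $\ell^\infty$. Again all the properties in Theorem~\ref{main} hold.\\[0.5ex]
(c) For the box $\{u\in L^2(0,1)\mid|u|\le1\mbox{ a.e.}\}$ we have $E(\Omega)=L^\infty(0,1)$, and all these properties fail.}
\end{Example}

\section{Further Results for Faces of Closed Convex Sets}

In $\R^n$, every log-concave measure on a closed convex set is concentrated on the relative interior of a single face. We finish by determining the closed convex sets for which this fact persists, together with separability in the norm of the face. The set may have empty intrinsic relative interior a priori, and the measures need not be qualified.

\begin{Definition}{\bf(inscribed Hilbert cubes).} A closed convex set $\Omega$ has an {\sc inscribed Hilbert cube} with center $c$ if there are $M>0$ and vectors $d_k$ with $\sum\|d_k\|<\infty$ such that $c+\sum t_kd_k\in\Omega$ for all $(t_k)\in[-1,1]^\N$, while none of the segments $[c-Md_k,c+Md_k]$ lies in $\Omega$.
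\end{Definition}

\begin{Theorem}{\bf(concentration on a single face).}\label{faces} For a nonempty closed convex subset $\Omega$ of a separable Banach space, the following are equivalent:\\[1ex]
{\rm(a)} $\Omega$ has no inscribed Hilbert cube.\\
{\rm(b)} None of the spaces $E_x$, $x\in\Omega$, contains $\ell^\infty$.\\
{\rm(c)} Every log-concave measure on $\Omega$ is concentrated on a $\|\cdot\|_b$-separable subset of $\iri\Phi_b$, where $b$ is its barycenter.\\[1ex]
Under these conditions, every log-concave measure with support $\Omega$ is concentrated on $\iri\Omega$.
\end{Theorem}
{\bf Proof.} Up to discarding finitely many terms, the sequences defining an inscribed Hilbert cube with center $c$ are exactly the cubes for $B_c$. Thus (a)$\Longleftrightarrow$(b) by Lemma~\ref{cube}. If $E_x$ contains $\ell^\infty$, then the measure from Lemma~\ref{sphere} for $B_x$, translated by $x$, violates (c). It remains to deduce (c) from (a) and (b).

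{\bf Step~1: every face $\Phi_x$ is closed.} Assume that $x=0$, and suppose that $y_n\in\Phi_0$ converge to some $y\notin\Phi_0$. The gauge $p$ of $\Omega$ is l.s.c.\ and sublinear, with $\Omega=\{p\le1\}$. We have $p(-y_n)<\infty$ and $p(-y)=\infty$, so $p(-y_n)\to\infty$.

We construct vectors $d_k=\lambda_ky_{n_k}$ and numbers $r_k>0$. Write $s_k:=d_1+\cdots+d_k$ and $s_0:=0$; note that $p(-s_k)<\infty$. At stage $k$, first choose $0<\lambda_k\le2^{-k-1}$ so small that
$$
\lambda_k\sup_n\|y_n\|\le2^{-k}r_j\quad\mbox{for all }j<k.
$$
Then choose $n_k$ with $p(-d_k)>1+p(-s_{k-1})$. Sublinearity gives $p(s_{k-1}-d_k)>1$, and hence
$$
r_k:=\dist(s_{k-1}-d_k,\Omega)>0.
$$
Put $c:=\sum d_k$. Since $0\in\Omega$ and $\sum2\lambda_k\le1$, all the points $c+\sum t_kd_k$ with $|t_k|\le1$ belong to $\Omega$. On the other hand,
$$
\|(c-2d_k)-(s_{k-1}-d_k)\|\le\sum_{i>k}\|d_i\|<r_k,
$$
so $c-2d_k\notin\Omega$ for every $k$. This is an inscribed Hilbert cube, contrary to (a).

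{\bf Step~2: the support lies in $\Phi_b$.} Let $\mu$ be a log-concave measure on $\Omega$, and let $U$ be a closed ball with $t:=\mu(U)>0$. The barycenter $a$ of $\mu$ conditioned on $U$ belongs to $U\cap\Omega$. Either $t=1$ and $a=b$, or $b=ta+(1-t)a'$ for some $a'\in\Omega$. In both cases $a\in\Phi_b$. Hence $\supp\mu$ lies in the closure of $\Phi_b$, which is $\Phi_b$ by Step~1.

Proposition~\ref{ifull} now yields (c). If $\supp\mu=\Omega$, then $\Phi_b=\Omega$, which proves the last assertion. \h

\end{document}
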